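\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\Quad}{\mathbb X}
\newcommand{\Cost}{\mathfrak C}
\newcommand{\Ah}{\mathtt A}
\newcommand{\ah}{\mathtt a}
\newcommand{\F}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\DeclareMathOperator{\SPAN}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{example}{Example}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Assembling isogeometric matrices in almost optimal arithmetic complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For tensor-product splines of order $p$ in $d$ variables with $N$ unknowns,
global sum factorization assembles the Gauss quadrature matrices in
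$O(p^{d+2}N)$ operations. Methods that modify the matrix reach $O(p^{d+1}N)$.
We compute the unmodified matrix in $O(p^dN\log^2p)$ operations, for arbitrary
knots and coefficients. This is optimal up to the logarithmic factor.
The same bound holds for the matrix-free application, and for assembling with
hierarchical B-splines on dyadic meshes of a fixed admissibility class.
These results refer to exact arithmetic.
For tensor-product Galerkin discretizations, we give a second algorithm, which
uses precomputed univariate tables and whose rounding errors grow only
polynomially in $p$. For $d\ge2$, it needs $O(p^{d+0.81}N)$ operations. The
exponent $0.81$ can be replaced by any $\gamma>0$ if the number of unknowns per
direction exceeds a suitable power of $p$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Isogeometric Analysis~\cite{Hughes} discretizes partial differential equations
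with the spline spaces of computer aided design. Smooth splines of high degree
give a high accuracy per unknown, but their matrices are expensive to form.
Let $N$ be the number of unknowns, $p$ the spline order (degree $+\,1$) and $d$
the dimension. A mass matrix has about $p^dN$ non-zero entries, whereas the
usual element loop with Gauss quadrature performs about $p^{3d}N$ operations.
For $C^0$ finite elements, a cost proportional to the number of entries was
achieved by Ainsworth, Andriamaro, and Davydov~\cite{Ainsworth}. For smooth
splines, this is stated as an open problem in~\cite{Calabro}. Three groups of
methods have reduced the gap.

\emph{Sum factorization} evaluates the quadrature sums one direction at a time
and leaves the matrix unchanged. The element-wise version of Antol\'in, Buffa,
Calabr\`o, Martinelli, and Sangalli~\cite{Antolin} costs $O(p^{2d+1}N)$. Bressan
and Takacs~\cite{BT}, whose paper is our starting point, have applied the idea
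globally and on macro-elements. With Gauss quadrature, they obtain
$O(p^{d+2}N)$ for assembling and $O(p^{d+1}N)$ for a matrix-free application.

\emph{Weighted quadrature}, by Calabr\`o, Sangalli, and Tani~\cite{Calabro},
and \emph{interpolation and look-up}, in the version of Pan, J\"uttler, and
Giust~\cite{PJG}, approximate the integrals in a different way and reach
$O(p^{d+1}N)$. Both have been extended to hierarchical
B-splines~\cite{Giannelli,PJS}; for a matrix-free variant,
see~\cite{SangalliTani}. To our knowledge, $d+1$ is the smallest exponent
published for general coefficients.

\emph{Low rank methods}~\cite{Mantzaflaris,Hofreither,Riemer} approximate the
matrix by a sum of $R$ Kronecker products, which is expanded in $O(Rp^dN)$
operations. The rank $R$ depends on the geometry, the coefficients and the
tolerance.

In this article, we show that the exponent $d$ can be reached without any
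change of the matrix and without any assumption on the coefficients. For
tensor-product B-splines with arbitrary knots and any tensor-product quadrature
with set of nodes $\Quad$, the Galerkin matrix can be assembled in
\[
  O\big((\#\Quad+p^dN)\log^2p\big)
\]
arithmetic operations (Theorem~\ref{thm:main}). For Gauss quadrature, this is
$O(p^dN\log^2p)$, which solves the problem from~\cite{Calabro} up to the factor
$\log^2p$. The analysis in~\cite{BT} only uses how the supports overlap, so it
covers more general functions. We use that the functions are splines: the
product of two truncated powers is a single polynomial cut off at a single
knot. Truncated powers are a classical tool for integrating products of
B-splines, cf.~de~Boor, Lyche, and Schumaker~\cite{BLS}, and the idea of first
computing moments of the coefficient is taken from~\cite{Ainsworth}. Our
contribution is to arrange the computation so that a whole macro-element
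requires only $O(p)$ calls of fast algorithms for univariate polynomials.

Truncated powers cause cancellation, and we do not claim that this algorithm is
numerically stable. For Galerkin discretizations with Gauss quadrature, we
therefore give a second one, which works with precomputed univariate tables
(Theorem~\ref{thm:stable}). Its rounding errors grow polynomially in $p$,
uniformly in the knots. For $d\ge2$, its exponent is below $d+1$ on all meshes,
and arbitrarily close to $d$ on sufficiently fine ones.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} contains the first
algorithm, its analysis and the matrix-free application. Multipatch and
hierarchical discretizations are treated in Section~\ref{sec:4}, and the
evaluation of the geometry in Section~\ref{sec:5}. The second algorithm is the
subject of Section~\ref{sec:6}. We conclude in Section~\ref{sec:7}.

\section{The discrete problem}\label{sec:2}

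After the pull-back to the parameter domain, the bilinear forms of interest are
sums of a fixed number of terms
\[
  \int_{[0,1]^d}\F(\bx)\,\partial^\theta u(\bx)\,\partial^\eta v(\bx)\,\mathrm d\bx ,
\]
where $\theta,\eta$ are multi-indices and $\F$ collects the geometry and the
coefficients, cf.~\cite[Section~2]{BT}. It suffices to treat one such term.

In each direction $\delta=1,\dots,d$, we are given a trial basis of $N_\delta$
B-splines of order $p_\delta\ge2$ and a test basis of $M_\delta$ B-splines of
order $q_\delta\ge2$. The two knot vectors on $[0,1]$ are open. They need not be
related, their spacing is arbitrary, and all multiplicities up to the order are
allowed. The \emph{elements} are the intervals between consecutive distinct
knots of their union. We put
\[
  N:=\prod_{\delta=1}^dN_\delta,\qquad
  p:=\max\{p_1,\dots,p_d,q_1,\dots,q_d\}.
\]
As in~\cite{BT}, the derivatives are absorbed into the functions. So,
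$\Phi_\delta=(\phi_{\delta,n})_n$ consists of the element-wise derivatives of
order $\theta_\delta<p_\delta$ of the trial B-splines, and
$\Psi_\delta=(\psi_{\delta,m})_m$ of those of order $\eta_\delta<q_\delta$ of
the test B-splines. All functions are taken to be right-continuous on $[0,1)$
and left-continuous at $1$. Accordingly, all subintervals have the form $[a,b)$
with $b<1$, or $[a,1]$. The tensor products of these functions are denoted by
$\phi_n$ and $\psi_m$.

The quadrature has nodes $\Quad=\Quad_1\times\dots\times\Quad_d\subset[0,1]^d$
and weights $\omega(\bx)=\omega_1(x_1)\cdots\omega_d(x_d)$. Given the values of
$\F$ on $\Quad$, we want to compute
\begin{equation}\label{eq:A}
  \Ah_{m,n}=\sum_{\bx\in\Quad}\omega(\bx)\,\F(\bx)\,\phi_n(\bx)\,\psi_m(\bx).
\end{equation}

Let $Z_\delta$ be the set of pairs $(n,m)$ for which the supports of the
univariate trial and test B-splines share an element. The leftmost shared
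element is the first element of one of the two supports. Each element carries
$p_\delta$ trial and $q_\delta$ test B-splines. Hence, as
in~\cite[Section~3.2]{BT},
\begin{equation}\label{eq:Z}
  \#Z_\delta\le q_\delta N_\delta+p_\delta M_\delta\le p\,(N_\delta+M_\delta).
\end{equation}
Define $T_\delta:\mathbb R^{\Quad_\delta}\to\mathbb R^{Z_\delta}$ by
\[
  (T_\delta f)_{(n,m)}:=\sum_{x\in\Quad_\delta}
  \omega_\delta(x)\,f(x)\,\phi_{\delta,n}(x)\,\psi_{\delta,m}(x).
\]
The entries of $\Ah$ outside of $Z_1\times\dots\times Z_d$ vanish, and the
remaining ones form the array
\begin{equation}\label{eq:kron}
  (T_1\otimes\dots\otimes T_d)\,[\F(\bx)]_{\bx\in\Quad}.
\end{equation}
A \emph{fiber} of an array in direction $\delta$ is a vector obtained by fixing
all indices but the $\delta$-th. A \emph{sweep} applies a univariate map to all
these fibers. So, \eqref{eq:kron} is obtained by $d$ sweeps, in any order. Sum
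factorization treats $T_\delta$ as a sparse matrix with up to $p^2$ entries per
column. It is this factor $p^2$ that we reduce.

Costs are numbers of arithmetic operations. We write $a\lesssim b$ or $a=O(b)$
if $a\le c\,b$, where $c$ may depend on $d$, but not on the orders, the knots,
the quadrature or $\F$. Logarithms are to the base $2$.

\section{Fast sum factorization}\label{sec:3}

\subsection{Prerequisites and the algorithm on a macro-element}\label{sec:3:1}

We use three known facts. The roots of unity for the fast Fourier transform are
assumed to be available.
\begin{itemize}
\item[(P1)] Two polynomials of degree at most $n$ can be multiplied in
$O(n\log 2n)$ operations. The same bound holds for the first $n$ coefficients
of a quotient of power series whose denominator has a non-zero constant
term~\cite[Chapters~8 and~9]{GG}.
\item[(P2)] Let distinct points $\xi$ and positive integers $\mu(\xi)$ with sum
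at most $n$ be given. The first $\mu(\xi)$ Taylor coefficients of a polynomial
of degree at most $n$ at all points $\xi$ can be computed in $O(n\log^22n)$
operations in total~\cite{Chin}. This includes the evaluation at $n$
points~\cite[Chapter~10]{GG}.
\item[(P3)] If a linear program (a sequence of additions, subtractions and
multiplications by constants) applies an $m\times n$ matrix in $\ell$ steps,
then the reversed program applies its transpose in $O(\ell+m+n)$
steps~\cite[Chapter~13]{BCS}.
\end{itemize}
Once one factor, the denominator, or the points are fixed, the algorithms in
(P1) and (P2) are linear programs. The stated bounds include the computation of
their constants.

In univariate statements, we omit the index $\delta$, and $p$ stands for the
larger of the two orders in that direction. A \emph{macro-element} is an
interval $D$ whose interior contains fewer than $p$ knots of each of the two
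knot vectors, counted with multiplicity. We merge the interior knots of both
vectors, with repetitions, into one sorted list, which has at most $N+M-p$
entries. Cutting $[0,1]$ at every $p$-th entry gives the \emph{standard
partition}, which consists of at most
\begin{equation}\label{eq:number}
  (N+M)/p
\end{equation}
macro-elements.

Fix a macro-element $D$ and put $\Quad_D:=\Quad\cap D$. Let $r\le p$ be the
order of the trial B-splines. We number those that do not vanish on $D$ as
$B_1,\dots,B_L$, and their knots as $t_1\le\dots\le t_{L+r}$. Then $L<2p$. Let
$\mu(\xi)$ be the multiplicity of $\xi$ in this local sequence and
\[
  I:=\{(\xi,j)\;:\;0\le j<\mu(\xi)\},\qquad \#I=L+r<3p .
\]
For $i=(\xi,j)\in I$, we define $\xi_i:=\xi$ and
\[
  \pi_i(x):=\frac1{j!}\,\partial_z^jh(z,x)\Big|_{z=\xi},
  \qquad\text{where}\qquad h(z,x):=\partial_x^\theta(z-x)^{r-1}.
\]
So, $\pi_i$ is zero or a multiple of a power of $\xi_i-x$, of degree less than
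$p$. Let $\chi_\xi$ be the characteristic function of $[0,\xi)$ for $\xi<1$,
and $\chi_1:=1$. Finally, we define a matrix $C$ by the partial fraction
decompositions
\begin{equation}\label{eq:C}
  \frac{t_{n+r}-t_n}{(z-t_n)\cdots(z-t_{n+r})}
  =\sum_{(\xi,j)\in I}\frac{C_{(\xi,j),n}}{(z-\xi)^{j+1}},
  \qquad n=1,\dots,L,
\end{equation}
and a matrix $E$ by $\pi_i(x)=\sum_{k=0}^{p-1}E_{k,i}\,x^k$.

\begin{lemma}\label{lem:rep}
For $n=1,\dots,L$, we have $\phi_n=\sum_{i\in I}C_{i,n}\,\chi_{\xi_i}\pi_i$ on
$[0,1]$.
\end{lemma}

\begin{proof}
The divided difference $[t_n,\dots,t_{n+r}]g$ of a function $g$ that is analytic
near the knots is the sum of the residues of
$g(z)/((z-t_n)\cdots(z-t_{n+r}))$ at the knots. By~\eqref{eq:C},
\[
  (t_{n+r}-t_n)\,[t_n,\dots,t_{n+r}]g
  =\sum_{(\xi,j)\in I}C_{(\xi,j),n}\,\frac{g^{(j)}(\xi)}{j!}.
\]
Let $x\in(0,1)$ not be a knot and take $g(z)=(z-x)_+^{r-1}$. The left-hand side
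is $B_n(x)$, and near a knot $\xi$ we have $g(z)=\chi_\xi(x)(z-x)^{r-1}$.
Differentiating $\theta$ times with respect to $x$ gives the claim between the
knots. It extends to the knots since both sides have the same one-sided
continuity.
\end{proof}

The corresponding objects for the test functions are called $I'$, $\pi'_{i'}$,
$C'$ and $E'$. For $f\in\mathbb R^{\Quad}$, we introduce the functionals
\[
  \lambda_\xi(g):=\sum_{x\in\Quad_D}\omega(x)\,f(x)\,\chi_\xi(x)\,g(x).
\]
Since $\chi_\xi\chi_\zeta=\chi_{\min\{\xi,\zeta\}}$, Lemma~\ref{lem:rep} shows
that the contribution of $\Quad_D$ to $Tf$ is the matrix
\begin{equation}\label{eq:CGC}
  \Ah_D=C'^{\top}G\,C,\qquad\text{where}\qquad
  G_{i',i}:=\lambda_{\min\{\xi_i,\xi_{i'}\}}(\pi_i\,\pi'_{i'}).
\end{equation}

For fixed $i$, all entries $G_{i',i}$ with $\xi_{i'}\ge\xi_i$ are values of the
same functional $g\mapsto\lambda_{\xi_i}(\pi_i\,g)$. If $b$ is the vector of its
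values on the monomials, these entries are components of $E'^\top b$. The
remaining entries are obtained row by row in the same way. Thus, the following
algorithm returns $\Ah_D$.

\begin{algorithm}[H]
\caption{Assembling on a univariate macro-element}\label{alg:macro}
\begin{algorithmic}[1]
\Procedure{MacroAssemble}{$D,f$}
  \State compute $\lambda_\xi(x^k)$ for $k=0,\dots,2p-2$ and all local knots $\xi$\label{l:moments}
  \ForAll{$i\in I$}
    \State $b\gets[\lambda_{\xi_i}(x^k\pi_i)]_{k=0}^{p-1}$\label{l:b}
    \State $G_{i',i}\gets(E'^\top b)_{i'}$ for all $i'\in I'$ with $\xi_{i'}\ge\xi_i$\label{l:G}
  \EndFor
  \ForAll{$i'\in I'$}
    \State $b\gets[\lambda_{\xi_{i'}}(x^k\pi'_{i'})]_{k=0}^{p-1}$
    \State $G_{i',i}\gets(E^\top b)_{i}$ for all $i\in I$ with $\xi_i>\xi_{i'}$
  \EndFor
  \State \textbf{return} $C'^\top G\,C$\label{l:return}
\EndProcedure
\end{algorithmic}
\end{algorithm}

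\subsection{Complexity analysis}

We first show that the dense matrices in Algorithm~\ref{alg:macro} can be
applied in almost linear time.

\begin{lemma}\label{lem:fast}
Each of $C$, $C^\top$, $E$ and $E^\top$ can be applied to a vector in
$O(p\log^2p)$ operations. The same holds for $C'$, $E'$ and their transposes.
\end{lemma}

\begin{proof}
By (P3), it is enough to give linear programs for $E^\top$ and $C$.

Given $b\in\mathbb R^p$, let $\lambda$ be the functional with
$\lambda(x^k)=b_k$. Write $h(z,x)=\alpha\,(z-x)^e$ with $e=r-1-\theta$. Then
\[
  H(z):=\lambda(h(z,\cdot))=\alpha\sum_{k=0}^e(-1)^k\binom ek b_k\,z^{e-k}
\]
is obtained in $O(p)$ operations. The component
$(E^\top b)_{(\xi,j)}=\lambda(\pi_{(\xi,j)})$ is the Taylor coefficient of order
$j$ of $H$ at $\xi$. So, (P2) gives the bound for $E^\top$.

Given $\mathbf u\in\mathbb R^L$, put $y_n:=(t_{n+r}-t_n)\mathbf u_n$ and
\[
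  W:=\prod_{l=1}^{L+r}(z-t_l),\qquad
  S_{a,b}:=\sum_{n=a}^by_n\prod_{l=a}^{n-1}(z-t_l)\prod_{l=n+1}^{b}(z-t_{l+r}).
\]
By~\eqref{eq:C}, $C\mathbf u$ is the vector of partial fraction coefficients of
$S_{1,L}/W$. For $a\le c<b$, we have
\[
  S_{a,b}=S_{a,c}\prod_{l=c+1}^{b}(z-t_{l+r})+S_{c+1,b}\prod_{l=a}^{c}(z-t_l).
\]
We halve the index ranges recursively and compute $S_{a,b}$,
$\prod_{l=a}^b(z-t_l)$ and $\prod_{l=a}^b(z-t_{l+r})$ for each range. Their
degrees are at most $b-a+1$. By (P1), each of the $O(\log p)$ levels costs
$O(p\log p)$. The product $W$ is computed in the same way.

The decomposition into partial fractions is standard, cf.~\cite{KungTong}.
Write $W=(z-\xi)^{\mu(\xi)}W_\xi$. Then $(C\mathbf u)_{(\xi,j)}$ is the Taylor
coefficient of order $\mu(\xi)-1-j$ of $S_{1,L}/W_\xi$ at $\xi$. By (P2), we
obtain the first $\mu(\xi)$ Taylor coefficients of $S_{1,L}$ and the first
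$2\mu(\xi)$ ones of $W$ at all knots in $O(p\log^2p)$ operations. The latter
contain the first $\mu(\xi)$ ones of $W_\xi$. Since $W_\xi(\xi)\ne0$ and
$\sum_\xi\mu(\xi)<3p$, the remaining divisions of power series cost
$O(p\log p)$ in total.
\end{proof}

\begin{proposition}\label{prop:1D}
Algorithm~\ref{alg:macro} can be executed in $O((\#\Quad_D+p^2)\log^2p)$
operations. Consequently, $T$ can be applied in
$O((\#\Quad+p(N+M))\log^2p)$ operations.
\end{proposition}

\begin{proof}
The knots cut $D$ into fewer than $2p$ pieces, and every $\chi_\xi$ is constant
on each piece. In each piece, we split the nodes into as few groups of at most
$p$ consecutive nodes as possible. This gives at most $2p+\#\Quad_D/p$ groups.
For one group, the map from the values $\omega(x)f(x)$ to the sums
$\sum_x\omega(x)f(x)x^k$, $k\le2p-2$, is the transpose of the evaluation of a
polynomial at these nodes. By (P2) and (P3), it costs $O(p\log^2p)$. If the
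groups are ordered from left to right, each $\lambda_\xi$ is a sum over an
initial segment of them. All these sums are obtained with $O(p)$ further
additions per group. So, line~\ref{l:moments} costs
$O((\#\Quad_D+p^2)\log^2p)$.

In line~\ref{l:b}, the coefficients $E_{l,i}$ of $\pi_i$ follow from the
binomial formula in $O(p)$ operations. The numbers
\[
  b_k=\sum_{l=0}^{p-1}E_{l,i}\,\lambda_{\xi_i}(x^{k+l}),\qquad k=0,\dots,p-1,
\]
are the coefficients of $z^{p-1+k}$ in the product of
$\sum_lE_{l,i}z^{p-1-l}$ and $\sum_{l\le 2p-2}\lambda_{\xi_i}(x^l)z^l$. By (P1)
and Lemma~\ref{lem:fast}, lines~\ref{l:b} and~\ref{l:G} cost $O(p\log^2p)$. The
second loop is analogous, and each loop has fewer than $3p$ passes. In
line~\ref{l:return}, we apply $C^\top$ to the $O(p)$ rows of $G$, and then
$C'^\top$ to the $O(p)$ columns of the result. This proves the first statement.

The vector $Tf$ is obtained by adding up the matrices $\Ah_D$ over the standard
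partition. Each has fewer than $4p^2$ entries, so~\eqref{eq:number} gives the
second statement.
\end{proof}

We now return to $d$ variables and state the main result.

\begin{theorem}\label{thm:main}
For the spline spaces and the tensor-product quadrature of Section~\ref{sec:2},
the matrix~\eqref{eq:A} can be computed in exact arithmetic from the knots, the
nodes, the weights and the values of $\F$ at a cost
\[
  \Cost\lesssim\Big(\#\Quad+p^d\prod_{\delta=1}^d(N_\delta+M_\delta)\Big)\log^2p .
\]
In particular, if $M_\delta\lesssim N_\delta$ for all $\delta$, then
$\Cost\lesssim(\#\Quad+p^dN)\log^2p$.
\end{theorem}

\begin{proof}
Put $z_\delta:=p(N_\delta+M_\delta)$. Number the directions so that those with
$z_\delta\le\#\Quad_\delta$ come first, and perform the sweeps
for~\eqref{eq:kron} in this order. The sequence
\[
  \nu_i:=\prod_{\delta\le i}z_\delta\prod_{\delta>i}\#\Quad_\delta,
  \qquad i=0,\dots,d,
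\]
is first non-increasing and then increasing. So,
$\nu_i\le\max\{\nu_0,\nu_d\}$. By~\eqref{eq:Z}, the $i$-th sweep has at most
$\prod_{\delta<i}z_\delta\prod_{\delta>i}\#\Quad_\delta$ fibers. By
Proposition~\ref{prop:1D}, each of them costs $O((\#\Quad_i+z_i)\log^2p)$. Thus,
the sweep costs $O((\nu_{i-1}+\nu_i)\log^2p)$, and the total is
$O((\nu_0+\nu_d)\log^2p)$.
\end{proof}

In~\cite[Section~3.2]{BT}, the bounds are $p^{d+2}N$ for
$\#\Quad_\delta\lesssim q_\delta N_\delta+p_\delta M_\delta$, and $p^{d+1}N$ for
$\#\Quad_\delta\lesssim N_\delta$. Theorem~\ref{thm:main} replaces both by
$p^dN\log^2p$. If $\#\Quad\gtrsim p^dN$, it replaces the bound $p^2\,\#\Quad$ by
$\#\Quad\log^2p$.

\begin{example}[Gauss quadrature]\label{ex:gauss}
Let the trial and test B-splines coincide and have order $p$ in every
direction, and use $p$ Gauss nodes per element and direction. Then
$\#\Quad_\delta\le pN_\delta$ and
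\[
  \Cost\lesssim p^dN\log^2p .
\]
For $\theta=\eta=0$ and $\F>0$, each row of $\Ah$ has at least $p^d$ positive
entries, because $p^d$ B-splines are positive in the interior of each element.
Writing these entries takes $p^dN$ steps. So, the bound is optimal up to the
factor $\log^2p$.
\end{example}

\subsection{Matrix-free application}

Let $Q_\Phi:=[\phi_n(\bx)]_{\bx,n}$ and $Q_\Psi:=[\psi_m(\bx)]_{\bx,m}$. These
are Kronecker products of their univariate counterparts, and
\begin{equation}\label{eq:apply}
  \Ah\mathbf u=Q_\Psi^\top\operatorname{diag}(\omega\F)\,Q_\Phi\mathbf u .
\end{equation}

\begin{lemma}\label{lem:eval}
In the univariate case, $Q_\Phi$, $Q_\Psi$ and their transposes can be applied
at a cost
\[
  O\Big(\big(\#\Quad+N+M+\sqrt{p\,\#\Quad\,(N+M)}\,\big)\log^2p\Big).
\]
\end{lemma}

\begin{proof}
By symmetry and (P3), it suffices to treat $Q_\Phi$. On each macro-element of
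the standard partition, we compute $c=C\mathbf u$ from the local coefficients.
By Lemma~\ref{lem:rep}, we have to evaluate $\sum_ic_i\chi_{\xi_i}\pi_i$ on
$\Quad_D$. Let $g\ge1$ be an integer. We split $\Quad_D$ into as few groups of
at most $g$ consecutive nodes as possible. By~\eqref{eq:number}, there are at
most $\#\Quad/g+(N+M)/p$ groups altogether.

Consider a group $Y$. The terms with $\chi_{\xi_i}=1$ on $Y$ add up to one
polynomial. Its coefficients are obtained by one application of $E$, and its
values by (P2), applied to $p$ nodes at a time. This costs
$O((p+\#Y)\log^2p)$. The terms with $\chi_{\xi_i}=0$ on $Y$ are skipped. The
remaining terms are evaluated one by one, by repeated squaring, in $O(\log p)$
operations per node. Since $\chi_{\xi_i}$ is monotone, it is non-constant on at
most one group. So, there are at most $3pg$ such evaluations per macro-element.
The total cost is
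\[
  O\big((p\,\#\Quad/g+\#\Quad+(N+M)\,g)\log^2p\big),
\]
and we choose $g=\lceil\sqrt{p\,\#\Quad/(N+M)}\,\rceil$.
\end{proof}

\begin{theorem}\label{thm:apply}
In the setting of Section~\ref{sec:2}, let $M_\delta\lesssim N_\delta$ and
$\#\Quad_\delta\lesssim kN_\delta$ for all $\delta$, where $1\le k\le p$. Then
$Q_\Phi\mathbf u$ and $\Ah\mathbf u$ can be computed in exact arithmetic,
without forming $\Ah$, at a cost
\[
  \Cost_{app}\lesssim p^{1/2}\,k^{d-1/2}\,N\log^2p .
\]
\end{theorem}

\begin{proof}
Formula~\eqref{eq:apply} consists of $2d$ sweeps and a scaling that costs
$O(k^dN)$. A sweep in direction $\delta$ has $O(k^{d-1}N/N_\delta)$ fibers. By
Lemma~\ref{lem:eval}, each of them costs $O(\sqrt{pk}\,N_\delta\log^2p)$.
\end{proof}

For Gauss quadrature, we have $k=p$ and obtain $p^dN\log^2p$ instead of the
bound $p^{d+1}N$ from~\cite{BT}. For $k=1$, we obtain $p^{1/2}N\log^2p$ instead
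of $pN$. Weights that depend on the test function, as in weighted quadrature,
are not covered.

\section{Localized fast sum factorization}\label{sec:4}

On a multipatch domain, Theorem~\ref{thm:main} is applied to each patch. With
Gauss quadrature, the cost is $O(p^d\log^2p)$ times the sum of the dimensions of
the patch spaces. For the conforming spaces of~\cite[Section~4.3]{BT}, this sum
is at most $3^dN$.

Hierarchical B-splines need an additional counting argument. Let
$\mathfrak B_1,\dots,\mathfrak B_L$ be tensor-product B-spline bases of order
$p$ with simple interior knots, where each mesh arises from the previous one by
bisection in all directions. Let
\[
  [0,1]^d=\Omega_1\supseteq\dots\supseteq\Omega_L\supseteq\Omega_{L+1}=\emptyset,
\]
where $\Omega_{\ell+1}$ is a union of closed elements of level $\ell$. An
element of level $\ell$ is \emph{active} if it is contained in $\Omega_\ell$,
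but not in $\Omega_{\ell+1}$. The hierarchical basis consists of those
functions of $\mathfrak B_\ell$, $\ell=1,\dots,L$, whose support is contained in
$\Omega_\ell$, but not in $\Omega_{\ell+1}$. Let $N$ be its cardinality. Its
span contains $\mathfrak B_1$, see~\cite{Vuong}. We call the mesh
\emph{admissible of class $\beta$} if the basis functions that do not vanish in
the interior of an active element of level $\ell$ always belong to the levels
$\ell-\beta+1,\dots,\ell$.

\begin{theorem}\label{thm:hb}
Let the mesh be admissible of class $\beta$, and use $p^d$ Gauss nodes on each
active element. Given the values of $\F$ at these nodes, the Galerkin matrix of
the hierarchical basis can be assembled in exact arithmetic at a cost
\[
  \Cost\lesssim\beta^2\,2^{d\beta}\,p^dN\log^2p .
\]
\end{theorem}

\begin{proof}
We cut the full mesh of level $\ell$ at every $p$-th breakpoint in each
direction, and keep those boxes that contain an active element of level $\ell$.
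Let $J$ be the number of boxes kept on all levels together.

On a box of level $\ell$, we use the Gauss nodes of all its elements of that
level, and set $\F=0$ on the elements that are not active. For any two levels
$j,j'\le\ell$, the edges of the box are macro-elements for $\mathfrak B_j$ and
$\mathfrak B_{j'}$, with at most $p^2$ nodes each. The local matrix for these
two bases is obtained by $d$ sweeps of Algorithm~\ref{alg:macro}, with
$O(p^{2d-2})$ fibers per sweep. By Proposition~\ref{prop:1D}, this costs
$O(p^{2d}\log^2p)$. We add the entries that belong to two hierarchical basis
functions to the global matrix. By admissibility, at most $\beta^2$ pairs of
levels are needed. Hence, $\Cost\lesssim\beta^2Jp^{2d}\log^2p$.

To bound $J$, choose in each box one active element of its level. We count the
pairs of a box and a basis function that does not vanish in the interior of the
chosen element. The basis spans all polynomials of degree less than $p$ in each
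variable, so there are at least $Jp^d$ pairs. A function of level $j$ occurs
only with boxes of the levels $j+i$, $0\le i<\beta$. Its support extends over at
most $2^ip$ elements of level $j+i$ per direction, so it overlaps at most
$(2^i+1)^d$ boxes of that level. Therefore,
\[
  Jp^d\le N\sum_{i=0}^{\beta-1}(2^i+1)^d\lesssim2^{d\beta}N .\qedhere
\]
\end{proof}

The corresponding bound in~\cite[Section~4.3]{BT} is
$\beta^22^{d\beta}p^{d+2}N$.

\section{Costs before assembling}\label{sec:5}

The algorithms of Section~\ref{sec:3} do not need the values of the B-splines,
and all quantities derived from the knots are included in the bounds. It
remains to provide the values of $\F$. The evaluation of the geometry described
in~\cite[Section~6]{BT} costs $O(p^{d+1}N)$ for Gauss quadrature, which would
now dominate.

Consider Example~\ref{ex:gauss} with a geometry function whose components lie
in the trial space. By Theorem~\ref{thm:apply}, each component and each of its
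derivatives is evaluated on $\Quad$ in $O(p^dN\log^2p)$ operations. If the
coefficients of the differential equation can be evaluated at a point in
bounded time, $\F$ follows with a bounded number of operations per node.

NURBS are handled in the same way. The numerators and the denominator of the
geometry function are splines. For the basis functions, the Leibniz rule moves
the denominator and its derivatives into the coefficients $\F$ of a fixed number
of terms, and the NURBS weights scale the rows and columns of the result. In
both cases, the whole way from the control points to the matrix costs
$O(p^dN\log^2p)$.

\section{An algorithm for floating point arithmetic}\label{sec:6}

In this section, we stay in the setting of Example~\ref{ex:gauss}, with
arbitrary knots and arbitrary $\theta$ and $\eta$. We denote the norm and the
inner product of $L^2$ by $\|\cdot\|$ and $(\cdot,\cdot)$.

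\subsection{A factorization with moderate entries}

We replace the truncated powers by orthogonal projections onto polynomials.
The telescoping sum below is the non-standard form of Beylkin, Coifman, and
Rokhlin~\cite{BCR} for the multiwavelets of Alpert~\cite{Alpert}. We combine it
with the observation that, on a spline space, the rank of the correction
belonging to an interval is bounded by the number of knots in that interval.

A \emph{block} is a matrix that vanishes outside of a submatrix with at most $p$
rows and $p$ columns.

\begin{lemma}\label{lem:factor}
Consider the univariate case, and scale the functions so that
$\|\phi_n\|=\|\psi_m\|=1$. Then $T=L_3L_2L_1$, where each $L_i$ is a sum of
$O(N\log p)$ blocks. The entries of the blocks are $O(p^2)$, and each row of
$L_i$ meets $O(p\log p)$ blocks.
\end{lemma}

\begin{proof}
Let $D$ belong to the standard partition. It consists of at most $p$ elements.
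By repeatedly halving the number of elements, we obtain a binary tree of
intervals, of depth at most $\lceil\log p\rceil$. Its root is $D$ and its leaves
are the elements. For an interval $\tau$ of the tree, let $P_\tau$ be the
$L^2$-orthogonal projector onto the polynomials of degree less than $p$ on
$\tau$, extended by zero, and let
\[
  \ah_\tau(u,v):=\sum_{x\in\Quad\cap\tau}\omega(x)f(x)u(x)v(x).
\]
We write $\sigma\prec\tau$ if $\sigma$ is a child of $\tau$. If $\tau$ is not a
leaf, then $R_\tau:=\sum_{\sigma\prec\tau}P_\sigma-P_\tau$ is an orthogonal
projector, and
\[
  \sum_{\sigma\prec\tau}\ah_\sigma(P_\sigma u,P_\sigma v)-\ah_\tau(P_\tau u,P_\tau v)
  =\sum_{\sigma\prec\tau}
  \big(\ah_\sigma(R_\tau u,P_\sigma v)+\ah_\sigma(P_\tau u,R_\tau v)\big).
\]
On the leaves, the projectors reproduce $\phi_n$ and $\psi_m$. Summing over all
other intervals $\tau$, we get
\begin{equation}\label{eq:tele}
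\begin{aligned}
  \ah_D(\phi_n,\psi_m)={}&\ah_D(P_D\phi_n,P_D\psi_m)\\
  &+\sum_\tau\sum_{\sigma\prec\tau}
  \big(\ah_\sigma(R_\tau\phi_n,P_\sigma\psi_m)
  +\ah_\sigma(P_\tau\phi_n,R_\tau\psi_m)\big).
\end{aligned}
\end{equation}

Let $s_\tau$ be the number of knots in the interior of $\tau$, counted with
multiplicity. The intervals of one depth are disjoint, so
$\sum_\tau s_\tau\le p\lceil\log p\rceil$. On $\tau$, a spline is a polynomial
plus a combination of $s_\tau$ fixed truncated powers. After element-wise
differentiation, it is still a polynomial plus a combination of $s_\tau$ fixed
functions. Since $R_\tau$ annihilates the polynomial, the spaces
$R_\tau\SPAN\Phi$ and $R_\tau\SPAN\Psi$ have dimension at most $s_\tau$.

In~\eqref{eq:tele}, we expand $R_\tau\phi_n$ and $R_\tau\psi_m$ in orthonormal
bases of these spaces, and $P_D\phi_n$ in an orthonormal basis of the range of
$P_D$. As the projectors are orthogonal, the coefficients are inner products
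with $\phi_n$ or $\psi_m$. This yields
\begin{equation}\label{eq:lowrank}
\begin{aligned}
  \ah_D(\phi_n,\psi_m)={}&\sum_{j\in J}(\phi_n,w_j)\,\ah_{\sigma_j}(w_j,P_{\rho_j}\psi_m)\\
  &+\sum_{j\in J'}(\psi_m,w_j)\,\ah_{\sigma_j}(w_j,P_{\rho_j}\phi_n),
\end{aligned}
\end{equation}
with $\#J+\#J'\le p+4\sum_\tau s_\tau\lesssim p\log p$. Here,
$\sigma_j\subseteq\rho_j$ are intervals of the tree, $\|w_j\|=1$, and $w_j$ is a
polynomial of degree less than $p$ on $\sigma_j$. None of these objects depends
on $f$, $n$ or $m$. We evaluate~\eqref{eq:lowrank} in three steps. Taken over
all $D$, they define $L_1$, $L_2$ and $L_3$.

\emph{Step 1.} For each interval $\sigma$ of the tree, let $Y_\sigma$ be the
$2p-1$ Chebyshev points of the first kind in $\sigma$, with Lagrange
polynomials $\ell_{\sigma,y}$. We compute
\[
  g_{\sigma,y}:=\sum_{x\in\Quad\cap\sigma}
  \frac{\omega(x)}{|\sigma|}\,\ell_{\sigma,y}(x)\,f(x),\qquad y\in Y_\sigma .
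\]
We have $0<\omega(x)\le|\sigma|$, and the Lebesgue constant of $Y_\sigma$ is
$O(\log p)$. So, the entries are $O(\log p)$. Two blocks suffice for each pair
of an interval $\sigma$ and an element in $\sigma$, and there are $O(p\log p)$
such pairs. A row meets at most $p$ blocks.

\emph{Step 2.} Since $w_jP_{\rho_j}\psi_m$ has degree at most $2p-2$ on
$\sigma_j$, we have
\[
  \ah_{\sigma_j}(w_j,P_{\rho_j}\psi_m)
  =\sum_{y\in Y_{\sigma_j}}|\sigma_j|\,w_j(y)\,(P_{\rho_j}\psi_m)(y)\,g_{\sigma_j,y},
  \qquad j\in J,
\]
and likewise with $\phi_n$ for $j\in J'$. An expansion in Legendre polynomials
shows that a polynomial $w$ of degree less than $p$ satisfies
$|w|\le p\,|\sigma|^{-1/2}\|w\|_{L^2(\sigma)}$ on $\sigma$. So, the entries are
bounded by $p^2$. Fewer than $2p$ B-splines are non-zero on $D$. Hence, four
blocks suffice for each $j$, and a row meets two blocks.

\emph{Step 3.} We form the sums in~\eqref{eq:lowrank} and add them up over $D$.
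The entries $(\phi_n,w_j)$ and $(\psi_m,w_j)$ are bounded by $1$. For each of
the fewer than $2p$ indices $m$, the first sum is a product with a matrix of
size at most $2p\times\#J$, which consists of $O(\log p)$ blocks. The same holds
for the second sum and each $n$. The support of a B-spline overlaps at most $p$
macro-elements, so a row meets $O(p\log p)$ blocks.

Each step uses $O(p\log p)$ blocks per macro-element, and
by~\eqref{eq:number} there are at most $2N/p$ macro-elements.
\end{proof}

\subsection{Complexity and rounding errors}

In a sweep, each block is applied to many fibers, which is a matrix-matrix
product. We use the standard model of floating point arithmetic with unit
roundoff $\epsilon$, without overflow or underflow. Let $|\cdot|_{\max}$ be the
largest modulus of the entries of an array.

Let $\gamma>0$ and let $\kappa\ge0$ be an integer. We call $(\gamma,\kappa)$
\emph{feasible} if there is a constant $c_0$ with the following property. For
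all $p\ge2$, the product of a $p\times p$ matrix $U$ and a $p\times p^\kappa$
matrix $V$ can be computed in $O(p^{1+\kappa+\gamma})$ operations, and for
$\epsilon\le p^{-c_0}$ the error in each entry is at most
$p^{c_0}\epsilon\,|U|_{\max}|V|_{\max}$.

Every recursive bilinear multiplication scheme satisfies such an error bound,
see~\cite{BiniLotti} and~\cite[Theorem~3 and its proof]{Ballard}. Indeed, the
recursion has $O(\log p)$ levels, and each level enlarges the moduli by a
bounded factor and adds a bounded number of roundings to each term.

\begin{theorem}\label{thm:stable}
Consider Example~\ref{ex:gauss}. Let $(\gamma,\kappa)$ be feasible and
$p^{d-1}N/N_\delta\ge p^\kappa$ for all $\delta$. Assume that, for each
direction, the blocks of Lemma~\ref{lem:factor} and the norms of the univariate
functions are given, rounded to working precision. Then a matrix
$\widehat\Ah$ can be computed in floating point arithmetic at a cost
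\[
  \Cost\lesssim p^{d+\gamma}N\log p,
\]
such that, for $\epsilon\le p^{-c}$ and all $n$ and $m$,
\[
  |\widehat\Ah_{m,n}-\Ah_{m,n}|
  \le p^c\,\epsilon\,\|\phi_n\|\,\|\psi_m\|\,\max_{\bx\in\Quad}|\F(\bx)| .
\]
The exponent $c$ and the hidden constant depend only on $d$ and on the
multiplication scheme.
\end{theorem}

\begin{proof}
We evaluate~\eqref{eq:kron} for the normalized functions, and finally multiply
each entry by $\|\phi_n\|\|\psi_m\|$, which is a product of $2d$ univariate
norms. Each sweep consists of the three stages $L_1$, $L_2$ and $L_3$.

Since $\#\Quad_\delta\le pN_\delta$ and $\#Z_\delta\le2pN_\delta$, the sweep in
direction $\delta$ has $O(p^{d-1}N/N_\delta)$ fibers. We process them in batches
of $p^\kappa$ and fill the last batch with zeros. By assumption, there are
$O(p^{d-1-\kappa}N/N_\delta)$ batches. One block and one batch cost
$O(p^{1+\kappa+\gamma})$, including the accumulation of the result. There are
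$O(N_\delta\log p)$ blocks, which gives the bound on $\Cost$.

Let $z_i$ and $\hat z_i$ be the exact and the computed array after $i$ of the
$3d$ stages, with $z_0=\hat z_0=[\F(\bx)]_{\bx}$. By Lemma~\ref{lem:factor} and
feasibility, there is a number $K=p^{c_1}$ with two properties. First, the
absolute row sums of every stage are at most $K$. Second, $\hat z_{i+1}$ differs
from the exact image of $\hat z_i$ by at most $K\epsilon|\hat z_i|_{\max}$ in
each entry. The latter holds since each entry is a sum of $O(p\log p)$ results
of block products, whose rounded coefficients are $O(p^2)$. For
$e_i:=|\hat z_i-z_i|_{\max}$, we obtain
\[
  e_{i+1}\le Ke_i+K\epsilon\,(K^i|z_0|_{\max}+e_i).
\]
By induction, $e_i\le K^i((1+\epsilon)^i-1)|z_0|_{\max}$. We take $i=3d$. The
final scaling adds a relative error $O(\epsilon)$ to entries that are
$O(K^{3d}|z_0|_{\max})$ before the scaling. As $p\ge2$, all constants can be
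absorbed into a power of $p$.
\end{proof}

\begin{example}[Classical and Strassen multiplication]
The ordinary matrix-vector product shows that $(1,0)$ is feasible. This gives
$\Cost\lesssim p^{d+1}N\log p$ in every dimension, without any fast arithmetic.
By Strassen's scheme~\cite{Strassen}, the pair $(\log7-2,1)$ is feasible. For
$d\ge2$, the condition on the mesh is then always satisfied, and
$\log7<2.81$ gives
\[
  \Cost\lesssim p^{d+0.81}N .
\]
More generally, $(\gamma,1)$ is feasible whenever $2+\gamma$ exceeds the
exponent of matrix multiplication. The bound $9/4$ announced in~\cite{MM} would
allow every $\gamma>1/4$.
\end{example}

\begin{example}[Fine meshes]
Let $e(\kappa)$ be the exponent for multiplying an $n\times n$ matrix by an
$n\times n^\kappa$ matrix. Lotti and Romani~\cite{LottiRomani} have shown that
$e(\kappa)-\kappa\to1$ as $\kappa\to\infty$. So, for each $\gamma>0$, there are
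$\kappa$ and $n\ge2$ such that this product has a bilinear scheme with at most
$n^{1+\kappa+\gamma/2}$ multiplications. Its recursive use shows that
$(\gamma/2,\kappa)$ is feasible. If $d\ge2$ and $N_\delta\ge p^\kappa$ for all
$\delta$, we obtain
\[
  \Cost\lesssim p^{d+\gamma}N ,
\]
where the hidden constant and the exponent $c$ depend on $\gamma$.
\end{example}

\begin{remark}
The tables in Theorem~\ref{thm:stable} depend only on the univariate knot
vectors and the orders of the derivatives, and not on $\F$. They are built from
integrals and values of piecewise polynomials and from orthonormalizations, with
a number of operations per univariate macro-element that is polynomial in $p$.
Neither this cost nor the rounding errors of this precomputation are part of
the theorem.
\end{remark}

\section{Conclusions}\label{sec:7}

For tensor-product splines with arbitrary knots, the Gauss quadrature matrices
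can be assembled in $O(p^dN\log^2p)$ arithmetic operations. So, the exponent of
$p$ in the complexity of assembling is $d$, and it is reached without a special
quadrature or a low rank assumption. The same bound holds for the matrix-free
application and for the evaluation of the geometry. It also holds for
assembling with hierarchical B-splines on dyadic meshes of a fixed admissibility
class. For $d\ge2$ and precomputed univariate tables, exponents below $d+1$ are
compatible with rounding errors that grow only polynomially in $p$.

All results are asymptotic in $p$. We have not implemented the algorithms and
make no claim on the order from which they are faster in practice. It remains
open whether the factor $\log^2p$ can be removed, and whether a polylogarithmic
overhead can be combined with the error bound of Theorem~\ref{thm:stable}.

\end{document}
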